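\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-free Concentration of Conditional Information\\ via Triangular Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chain rule splits the information content of a random vector into the surprisals $-\log f(X_k|X_1,\dots,X_{k-1})$. For log-concave $f$, sharp concentration bounds are known for their sum, but the resulting bound on a single surprisal grows with the number of variables conditioned on. We prove that, for every log-concave density, the vector of surprisals has covariance matrix at most the identity. In particular, for a log-concave pair $(X,Y)$, the variance of $-\log f(Y|X)$ is at most the dimension of $Y$, whatever the dimension of $X$. We also bound the joint Laplace transform of the surprisals, exactly for nondecreasing weights and asymptotically exactly for every pattern of weights, and we prove that they satisfy a transport inequality of the kind known for independent exponential variables. Consequences include a sharp variance bound for the mutual information density in equal dimensions, and the upper half of the law of the iterated logarithm for the information content of any log-concave process.
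\end{abstract}

\noindent\textbf{Keywords:} Conditional Information, Log-Concave Measures, Varentropy, Knothe--Rosenblatt Map, Exp-Concavity

\section{Introduction}
The subject of this paper is the \textbf{chain rule for information content}. If $X=(X_1,\dots,X_d)$ has density $f$, then
\[
-\log f(X)=S_1+\dots+S_d,\qquad S_k:=-\log f(X_k|X_1,\dots,X_{k-1}).
\]
We call $S_k$ the $k$-th \emph{surprisal}. It is the log loss suffered in round $k$ by the optimal sequential predictor. Our question is how the whole vector $S=(S_1,\dots,S_d)$ fluctuates when $f$ is \textbf{log-concave}.

The sum of the surprisals is well understood. \citet{BM} proved that it concentrates, and \citet{FMW} gave the optimal bounds, with variance $d$. \citet{HC} showed that $d$ can be replaced by $1/\eta$ if the potential $-\log f$ is $\eta$-exp-concave. As a corollary, they obtained concentration for the conditional information $-\log f(Y|X)$ by writing it as a difference of two information contents and bounding each one separately.

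That argument pays for every variable conditioned on: for a general log-concave density it bounds $\Var(S_k)$ by about $4k$. There is reason to suspect that the cost is not real. Let $(X,Y)$ be uniform on a convex body in $\RR^n\times\RR^m$. Then $-\log f(Y|X)$ equals $\log f(X)$ up to a constant, and by the Brunn--Minkowski inequality the potential of $X$ is $\frac1m$-exp-concave. The theorem of Hsieh and Cevher therefore bounds the variance by $m$, for every $n$. We show that this is one instance of a general fact.

\vspace{10pt}
\begin{minipage}[c]{.9\textwidth}
\textbf{Main result (informal):} \emph{For every log-concave density on $\RR^d$, the surprisals concentrate like $d$ independent standard exponential variables. Their covariance matrix is at most the identity, and any $m$ of them obey deviation bounds that depend on $m$ alone.}
\end{minipage}
\vspace{10pt}

No smoothness, symmetry, normalization or mixing is assumed. The surprisals can be strongly dependent; in one of our examples they are all functions of $X_1$. This dependence does affect large deviations, and we identify its worst possible effect.

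The proofs use the Knothe--Rosenblatt map. A known inequality bounds the diagonal of its Jacobian in terms of relative entropy. Our observation is that the logarithms of these diagonal entries are the displacements of the individual surprisals, up to errors that the same relative entropy controls.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the theorems, compares them with earlier work, and gives counterexamples to two stronger statements. Section~\ref{sec:examples} contains applications, and Section~\ref{sec:proofs} the proofs of the theorems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The Euclidean, $\ell_1$ and $\ell_\infty$ norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The all-ones vector is $\one$, and $\preceq$ is the positive semidefinite order. We abbreviate $x_{\le k}=(x_1,\dots,x_k)$ and $x_{<k}=x_{\le k-1}$. Relative entropy is denoted by $D(\cdot\|\cdot)$. Three scalar functions recur:
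\[
\phi(s):=e^s-1-s,\qquad \ell(\lambda):=-\lambda-\log(1-\lambda),\qquad \kappa(z):=\log\cosh(z/2).
\]
For $\lambda<1$, $\ell(\lambda)$ is the logarithmic Laplace transform of a centered standard exponential variable.

\subsection{Surprisals of Log-Concave Distributions}
Let $\mu$ be a probability measure on $\RR^d$ with density $f=e^{-V}$, where $V:\RR^d\to\RR\cup\{+\infty\}$ is convex, and let $X\sim\mu$. After changing $f$ on a null set, we may assume that $\Omega:=\{f>0\}$ is open. The potential $V$ is \emph{$\eta$-exp-concave}, for $\eta>0$, if $e^{-\eta V}$ is concave on $\Omega$.

Let $f_k$ be the density of $X_{\le k}$, with $f_0=1$, and let $\Omega_k$ be the projection of $\Omega$ on the first $k$ coordinates. Each $f_k$ is log-concave \citep{Pre}. It is positive and continuous on $\Omega_k$, vanishes elsewhere, and has finite entropy. For $x\in\Omega$ put
\[
f(x_k|x_{<k}):=\frac{f_k(x_{\le k})}{f_{k-1}(x_{<k})},\qquad S_k(x):=-\log f(x_k|x_{<k}).
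\]
We write $S$ for the integrable random vector $S(X)$, and $\bar S:=S-\EE S$. If the $X_k$ are independent standard exponential variables, then $S=X$.

For a log-concave pair $(X,Y)$, we use the same letter $f$ for joint, marginal and conditional densities. We write $\tilde h(X):=-\log f(X)$ and $\tilde h(Y|X):=-\log f(Y|X)$, whose means are the entropies $h(X)$ and $h(Y|X)$.

\section{Dimension-Free Concentration of the Surprisal Vector}\label{sec:results}
We begin with what is known, and then treat in turn the covariance of $S$, its linear functions, and its nonlinear functions. The counterexamples and first consequences follow.

\subsection{Previous Art}
The existing results concern the single linear function $\ip{\one}{S}=V(X)$.

\begin{theorem}[Known Bounds for the Sum]\label{thm:old}
Let $f=e^{-V}$ be a log-concave density on $\RR^d$.
\begin{enumerate}
\item \emph{\citep{FMW}} $\Var(V(X))\le d$, and $\log\EE e^{\lambda\ip{\one}{\bar S}}\le d\,\ell(\lambda)$ for $\lambda<1$.
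\item \emph{\citep{HC,FLM}} If $V$ is $\eta$-exp-concave, then $\Var(V(X))\le\sum_{i=1}^d(1+i\eta)^{-2}\le 1/\eta$.
\end{enumerate}
\end{theorem}

The variance bound $d$ is originally due to Nguyen and to Wang; see \citet{FMW}. In the second part, $1/\eta$ is the bound of Hsieh and Cevher, and the sum is the sharp bound of Fradelizi, Li and Madiman. For a log-concave pair in $\RR^n\times\RR^m$, the subtraction argument of \citet[Section 3.4]{HC} gives $\Var(\tilde h(Y|X))\le(\sqrt{n+m}+\sqrt n)^2$. We know of no earlier bound for general log-concave pairs that is free of $n$.

Two papers on mass transport are close to ours, although they study other random vectors. \citet{CG} used the Knothe--Rosenblatt map to prove transport and weighted Poincar\'e inequalities for the vector with coordinates $X_k-\EE[X_k|X_{<k}]$. We start from the same entropy inequality as they do. \citet{KK} proved that the logarithms of the eigenvalues of the Jacobian of a $\mathcal C^1$ Brenier map between log-concave measures satisfy a Poincar\'e inequality with constant $4$. The $-S_k$ are the logarithms of the diagonal Jacobian entries of the Knothe--Rosenblatt map from $\mu$ to the unit cube, and such maps are limits of optimal maps for degenerating quadratic costs \citep{CGS}. Part 3 of \textbf{Theorem~\ref{thm:transport}} below is thus the triangular counterpart of their theorem. A Poincar\'e inequality alone would give $\Cov(S)\preceq4I$ and tails $e^{-ct/\sqrt m}$ for sums of $m$ surprisals. Our other results give the exact constant and the Gaussian range of deviations.

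\subsection{Our Results}
\subsubsection{The Covariance Matrix}
\begin{theorem}\label{thm:cov}
Let $f=e^{-V}$ be a log-concave density on $\RR^d$. Then
\begin{enumerate}
\item $\Cov(S)\preceq I$.
\item If $V$ is $\eta$-exp-concave and $N:=d+1/\eta$, then
\[
\Cov(S)\preceq\Big(1-\frac1N\Big)\Big(I-\frac1N\one\one^\top\Big).
\]
\end{enumerate}
\end{theorem}

Part 1 is an equality for independent exponential variables. In part 2, the factor $1-1/N$ is optimal for every $d$ and $\eta$. Indeed, if $f\propto(1-\sum_ix_i)^{1/\eta}$ on the standard simplex, then $X_1$ has density $N(1-x)^{N-1}$ on $(0,1)$, so that $\Var(S_1)=(1-1/N)^2$.

In the direction $\one$, part 2 implies $\Var(V(X))\le(1/d+\eta)^{-1}$. This contains both of the bounds $d$ and $1/\eta$, although in this one direction the bound of \citet{FLM} is finer.

\subsubsection{The Laplace Transform}
For $a\in\RR^d$, define
\begin{equation}\label{eq:Lambda}
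w_k:=1-\max_{j\le k}a_j,\qquad v_k:=w_k+a_k,\qquad
\Lambda(a):=\sum_{k=1}^d\Big(v_k\log\frac{v_k}{w_k}-v_k+w_k\Big),
\end{equation}
where $0\log0=0$. We set $\Lambda(a):=+\infty$ unless all $w_k>0$ and all $v_k\ge0$. Let $a^{(m)}\in\RR^{md}$ be the vector obtained by replacing each entry of $a$ with a block of $m$ copies of it. Note that $\Lambda(a^{(m)})=m\Lambda(a)$.

\begin{theorem}\label{thm:laplace}
Let $a\in\RR^d$.
\begin{enumerate}
\item Every log-concave density on $\RR^d$ satisfies $\log\EE e^{\ip{a}{\bar S}}\le\Lambda(a)$.
\item For every such density and every $t>0$,
\begin{equation}\label{eq:bernstein}
\PP\Big(\ip{a}{\bar S}>\|a\|\sqrt{2t}+2\|a\|_\infty t\Big)\le e^{-t}.
\end{equation}
\item With the supremum taken over all log-concave densities on $\RR^{md}$,
\[
\lim_{m\to\infty}\frac1m\sup_f\,\log\EE e^{\ip{a^{(m)}}{\bar S}}=\Lambda(a).
\]
\end{enumerate}
\end{theorem}

If $a_1\le\dots\le a_d<1$, then all $v_k=1$ and $\Lambda(a)=\sum_k\ell(a_k)$. For nondecreasing weights, independent exponential variables are therefore exactly the worst case. Constant weights give back the first part of \textbf{Theorem~\ref{thm:old}}. For general weights, part 3 shows that the running maximum in \eqref{eq:Lambda} is the true correction.

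\subsubsection{Nonlinear Functions of the Surprisals}
For $z\in\RR^d$, let $c(z):=\sum_k\kappa(z_k)$. This cost is quadratic in the small coordinates of $z$ and linear in the large ones. \citet{Tal} proved a transport inequality with a cost of this shape for products of exponential measures. Write $\mathcal W_c(P,Q)$ for the infimum of $\EE\,c(U'-U)$ over couplings of $U\sim P$ and $U'\sim Q$.

\begin{theorem}\label{thm:transport}
Let $f$ be a log-concave density on $\RR^d$, and let $P$ be the law of $S$.
\begin{enumerate}
\item $\mathcal W_c(P,Q)\le D(Q\|P)$ for every probability measure $Q$ on $\RR^d$.
\item If $F:\RR^d\to\RR$ is $\sigma$-Lipschitz for $\|\cdot\|$ and $b$-Lipschitz for $\|\cdot\|_1$, where $\sigma,b>0$, then
\[
\PP\big(F(S)-\EE F(S)\ge t\big)\le\Big(\cosh\frac{bt}{2\sigma^2}\Big)^{-\sigma^2/b^2}\qquad(t\ge0).
\]
\item $\Var(F(S))\le4\,\EE\|\nabla F(S)\|^2$ for every smooth, compactly supported $F$.
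\end{enumerate}
\end{theorem}

For example, every $F$ that is $1$-Lipschitz for $\|\cdot\|$ has tail at most $1/\cosh(t/2)$. The constant $4$ is the Poincar\'e constant of the exponential distribution \citep[see][]{BL}, so it cannot be lowered.

\subsection{Counterexamples to Two Stronger Statements}\label{sec:counter}
One might expect independent exponential variables to be the worst case for all weights. Every conditional information would then have a sub-Gaussian lower tail, since $\ell(\lambda)\le\lambda^2/2$ for $\lambda\le0$. This fails already in the plane.

For $n\ge1$, let the \emph{cone distribution} on $\RR^{1+n}$ have the log-concave density $e^{-g}/n!$ on the set $\{(g,y):0<y_i<g\text{ for all }i\}$. Its first coordinate $G$ has the Gamma distribution with shape $n+1$, and
\[
S_1=G-n\log G+\log n!,\qquad S_2=\dots=S_{n+1}=\log G.
\]
Give weight $1-w$ to $S_1$ and weight $v-w$ to each other surprisal. Up to an additive constant, the weighted sum is $H=(1-w)G+(v-1)n\log G$, and
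\begin{equation}\label{eq:cone}
\EE e^{H}=\frac1{n!}\int_0^\infty g^{nv}e^{-wg}\,dg=
\begin{cases}\dfrac{\Gamma(nv+1)}{n!\,w^{nv+1}}&\text{if }w>0\text{ and }nv>-1,\\[6pt]+\infty&\text{otherwise.}\end{cases}
\end{equation}
For $n=1$, $w=1$ and $v=-1$, we get $\EE e^{-2S_2}=\infty$.

The weights $(\gamma,-\gamma,\dots,-\gamma)$ correspond to $v=1-2\gamma$, so their Laplace transform is infinite when $\gamma>1/2$ and $n$ is large. Hence the factor $2$ in front of $\|a\|_\infty$ in \eqref{eq:bernstein} is optimal, and so is the asymptotic rate $1/(2b)$ in part 2 of \textbf{Theorem~\ref{thm:transport}}.

One might also try to condition each coordinate on all the others. Each variable $-\log f(X_k|(X_j)_{j\ne k})$ has variance at most $1$ by \textbf{Theorem~\ref{thm:cov}}, but their covariance matrix has no dimension-free bound. Let $X$ be centered Gaussian with precision matrix $A=\one\one^\top+\epsilon I$. Up to a constant, the $k$-th variable is $Z_k^2/2$, where the $Z_k:=(AX)_k/\sqrt{1+\epsilon}$ are standard Gaussian with pairwise correlation $1/(1+\epsilon)$. The variance of the sum tends to $d^2/2$ as $\epsilon\to0$. So it matters that the conditioning sets are nested.

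\subsection{Immediate Consequences}
\begin{corollary}[Conditional Information]\label{cor:cond}
Let $J\subseteq\{1,\dots,d\}$ have $m\ge1$ elements, and let $H_J:=\sum_{k\in J}\bar S_k$. Then $\Var(H_J)\le m$ and, for $t\ge0$,
\[
\PP(H_J\ge t)\le e^{-t}\Big(1+\frac tm\Big)^m,\qquad
\PP(H_J\le-t)\le\exp\big(-t+m(1-e^{-t/m})\big).
\]
In particular, these bounds hold for $\tilde h(Y|X)-h(Y|X)$ whenever $(X,Y)$ has a log-concave density on $\RR^n\times\RR^m$, for any $n$.
\end{corollary}
\begin{proof}
The variance bound is contained in \textbf{Theorem~\ref{thm:cov}}. Let $\one_J$ be the indicator vector of $J$, and let $0\le\lambda<1$. Indices outside $J$ contribute nothing to $\Lambda(\pm\lambda\one_J)$, and $\Lambda(\lambda\one_J)=m\ell(\lambda)$. The $k$-th summand in \eqref{eq:Lambda} equals
\begin{equation}\label{eq:legendre}
\sup_{s\in\RR}\,\{a_ks-w_k\phi(s)\},
\end{equation}
which is nonincreasing in $w_k$. For $a=-\lambda\one_J$ all $w_k\ge1$, so $\Lambda(-\lambda\one_J)\le m[(1-\lambda)\log(1-\lambda)+\lambda]$. Apply Chernoff's bound with $\lambda=t/(m+t)$ and with $\lambda=1-e^{-t/m}$, respectively.
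\end{proof}

\begin{corollary}[Mutual Information Density]\label{cor:mutual}
Let $(X,Y)$ have a log-concave density on $\RR^n\times\RR^m$. Put $\imath:=\log\frac{f(X,Y)}{f(X)f(Y)}$ and $\sigma^2:=\frac{4nm}{n+m}$. Then
\[
\Var(\imath)\le\sigma^2,\qquad \PP\big(|\imath-\EE\imath|>\sigma\sqrt{2t}+4t\big)\le2e^{-t}\quad(t>0).
\]
When $n=m$, the variance bound $2m$ is optimal.
\end{corollary}
\begin{proof}
We have $\imath=\tilde h(X)-\tilde h(X|Y)=\tilde h(Y)-\tilde h(Y|X)$. With $\theta:=m/(n+m)$, it follows that $\imath=(A+B)/2$, where
\[
A:=2\theta\,\tilde h(X)-2(1-\theta)\tilde h(Y|X),\qquad B:=2(1-\theta)\tilde h(Y)-2\theta\,\tilde h(X|Y).
\]
Here $A$ is a linear function of the surprisals of $(X,Y)$, and $B$ of those of $(Y,X)$. Both weight vectors satisfy $\|a\|=\sigma$ and $\|a\|_\infty\le2$. So $A$ and $B$ have variance at most $\sigma^2$. By \eqref{eq:subgamma} below, their centered logarithmic Laplace transforms are at most $\lambda^2\sigma^2/(2-8|\lambda|)$ for $|\lambda|<1/4$. The Cauchy--Schwarz inequality passes both bounds to $\imath$, and the tail estimate follows as \eqref{eq:bernstein} does.

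For optimality, let $X$ and $Z$ be independent with density $2^{-m}e^{-\|x\|_1}$, and let $Y=X+\epsilon Z$. The ratio of the densities of $Y$ and $X$ lies between $\EE e^{-\epsilon\|Z\|_1}$ and $\EE e^{\epsilon\|Z\|_1}$. Hence $\imath+m\log\epsilon\to\|X\|_1-\|Z\|_1$ in $L_2$ as $\epsilon\to0$, and the limit has variance $2m$.
\end{proof}

\section{Motivating Examples}\label{sec:examples}
Table~\ref{tab} compares our variance bounds with those obtained from \textbf{Theorem~\ref{thm:old}} and the triangle inequality. The gain is largest when many variables are conditioned on, as in the three examples below.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Quantity & From Theorem~\ref{thm:old} & This paper\\ \hline
$S_k$ & $(\sqrt k+\sqrt{k-1})^2$ & $1$\\ \hline
$\tilde h(Y|X)$ & $(\sqrt{n+m}+\sqrt n)^2$ & $m$\\ \hline
$\imath$ & $(\sqrt{n+m}+\sqrt n+\sqrt m)^2$ & $4nm/(n+m)$\\ \hline
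\end{tabular}
\caption{Variance bounds under log-concavity. In the last two rows, $(X,Y)\in\RR^n\times\RR^m$.}\label{tab}
\end{table}

\subsection{The Log Loss of Bayesian Prediction}
Call a real-valued process $(X_k)_{k\ge1}$ \emph{log-concave} if every $X_{\le n}$ has a log-concave density. An example is the Bayesian linear model $X_k=\ip{\Theta}{z_k}+\xi_k$, with fixed covariates $z_k$ and independent $\Theta,\xi_1,\xi_2,\dots$ having log-concave densities. There $S_k$ is the log loss of the posterior predictive density. By \textbf{Corollary~\ref{cor:cond}}, the total loss over any $m$ fixed rounds has variance at most $m$, however late the rounds and however large the dimension of $\Theta$.

\citet{BM} deduced from information concentration a Shannon--McMillan--Breiman theorem for log-concave processes. Since we now control the increments of the information content, we can give the optimal almost sure rate. Stationarity is not required.

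\begin{corollary}\label{cor:lil}
Every log-concave process satisfies
\[
\limsup_{n\to\infty}\frac{|\tilde h(X_{\le n})-h(X_{\le n})|}{\sqrt{2n\log\log n}}\le1\quad\text{almost surely}.
\]
Equality holds for independent standard exponential variables.
\end{corollary}
\begin{proof}
Let $M_n:=\sum_{k\le n}\bar S_k$ and $F_{i,L}:=\max_{j\le L}|M_{i+j}-M_i|$. By \eqref{eq:bernstein}, $\EE(M_{i+j}-M_i)^4\le Cj^2$ for a universal $C$. Let $p=\lceil\log_2L\rceil$. An initial segment of $\{1,\dots,2^p\}$ is a disjoint union of dyadic intervals, at most one of each length. Bounding the maximum at each length by fourth moments gives
\[
\EE F_{i,L}\le\sum_{q=0}^p\big(2^{p-q}\,C\,4^q\big)^{1/4}\le C'\sqrt L.
\]
Part 2 of \textbf{Theorem~\ref{thm:transport}} applies to $F_{i,L}$ with $\sigma^2=L$ and $b=1$.

Fix $\rho>1$, and put $n_j=\lceil\rho^j\rceil$ and $L_j=n_{j+1}-n_j$. For large $j$ we obtain
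\begin{align*}
\PP\Big(F_{n_j,L_j}\ge C'\sqrt{L_j}+4\sqrt{L_j\log j}\Big)&\le\Big(\cosh\big(2\sqrt{(\log j)/L_j}\big)\Big)^{-L_j}=j^{-2+o(1)},\\
\PP\Big(|M_{n_j}|>\sqrt{2\rho n_j\log j}+2\rho\log j\Big)&\le2j^{-\rho},
\end{align*}
the second line by \eqref{eq:bernstein}. Since $\log j\sim\log\log n_j$ and $L_j\sim(\rho-1)n_j$, the Borel--Cantelli lemma bounds the limit superior by $\sqrt\rho+\sqrt{8(\rho-1)}$. Let $\rho\downarrow1$. The equality case is the classical law of the iterated logarithm.
\end{proof}

\subsection{The Volume of Bayesian Credible Regions}
\citet{Per} used information concentration to approximate highest posterior density regions for a given data set. Our bounds control their size before the data are seen. Suppose that the data $X\in\RR^n$ and the parameter $\Theta\in\RR^m$ have a joint log-concave density. Put $h=h(\Theta|X)$ and $\Delta=\sqrt{2mt}+2t$. The region
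\[
C(x):=\{\theta:f(\theta|x)\ge e^{-h-\Delta}\}
\]
has volume at most $e^{h+\Delta}$ for every $x$, and \eqref{eq:bernstein} gives $\PP(\Theta\in C(X))\ge1-e^{-t}$.

Conversely, let $C'(x)$ be any jointly measurable family of regions of volume at most $e^{h-\Delta-t}$. Then
\[
\PP(\Theta\in C'(X))\le\PP\big(f(\Theta|X)>e^{-h+\Delta}\big)+e^{-h+\Delta}e^{h-\Delta-t}\le2e^{-t}.
\]
The conditional entropy thus determines the necessary log-volume up to an error that does not depend on the sample size $n$.

\subsection{Sections of Convex Bodies through a Random Point}
Let $X$ be uniform on a convex body $K\subset\RR^d$, and let $E'\subset E$ be linear subspaces whose dimensions differ by $m$. Write $|\cdot|$ for volume in the appropriate dimension. Then
\[
\Var\left(\log\frac{|K\cap(X+E)|}{|K\cap(X+E')|}\right)\le m\Big(1-\frac md\Big)\Big(1-\frac1d\Big).
\]
To see this, choose an orthonormal basis such that $E$ and $E'$ are spanned by final segments of it. The logarithm is then a sum of $m$ consecutive surprisals. A constant potential is $\eta$-exp-concave for all $\eta$, so we may let $\eta\to\infty$ in \textbf{Theorem~\ref{thm:cov}}.

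\section{Proofs of the Main Results}\label{sec:proofs}
All three theorems come from one coupling, constructed in Section~\ref{sec:ideas}. We prove \textbf{Theorem~\ref{thm:laplace}} first, since it implies the first part of \textbf{Theorem~\ref{thm:cov}}.

\subsection{Proof Ideas}\label{sec:ideas}
Concentration inequalities for log-concave measures do not apply directly. Already for a Gaussian $X$, the map $x\mapsto S(x)$ is not Lipschitz and the law of $S$ is not log-concave. In general, $S_k$ is only a difference of two convex functions. We instead perturb $\mu$ and follow each surprisal along a map that respects the order of the coordinates.

Call a probability measure $\nu$ \emph{admissible} if $d\nu=r\,d\mu$ for a Borel function $r$ with $\log r$ bounded. Let $g=rf$ be its density, define $g(x_k|x_{<k})$ as for $f$, and put
\[
q_k(x):=\frac{g(x_k|x_{<k})}{f(x_k|x_{<k})},\qquad D_k:=\int\log q_k\,d\nu .
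\]
Each $\log q_k$ is bounded on $\Omega$, and $\prod_kq_k=r$. The number $D_k$ is a conditional relative entropy. Therefore
\begin{equation}\label{eq:chain}
D_k\ge0,\qquad\sum_{k=1}^dD_k=D(\nu\|\mu),\qquad\int\frac{d\nu}{q_k}=1.
\end{equation}

The \emph{Knothe--Rosenblatt map} $T:\Omega\to\Omega$ \citep{Ros,Kno} is defined recursively, with $T_k$ depending only on $x_{\le k}$. For $x_{<k}\in\Omega_{k-1}$, the function $T_k(x_{<k},\cdot)$ is the increasing map that sends $f(\cdot|x_{<k})$ to $g(\cdot|T_{<k}(x))$. The map $T$ is Borel, and $X':=T(X)$ has law $\nu$. Each of the two conditional densities lives on an open interval, where it is locally bounded above and away from zero. Hence $T_k$ is locally bi-Lipschitz in $x_k$, and for almost every $x_k$,
\[
\partial_kT_k(x)=e^{s_k(x)},\qquad\text{where}\quad s_k(x):=\log\frac{f(x_k|x_{<k})}{g(T_k(x)|T_{<k}(x))}.
\]
Writing $s_k$ for $s_k(X)$, we have the identity on which the paper rests:
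\begin{equation}\label{eq:key}
S_k(X')-S_k(X)=s_k+\log q_k(X').
\end{equation}
In particular, $s_k$ is integrable. The second term on the right is governed by \eqref{eq:chain}, and the first by the following lemma.

\begin{lemma}\label{lem:tangent}
Let $\nu$ be admissible.
\begin{enumerate}
\item For every $k\le d$, $\ \sum_{j\le k}\EE\phi(s_j)\le\sum_{j\le k}D_j$.
\item If $V$ is $\eta$-exp-concave and $s_0:=-\eta\,(V(X')-V(X))$, then $\frac1\eta\EE e^{s_0}+\sum_{k=1}^d\EE e^{s_k}\le d+\frac1\eta$.
\end{enumerate}
\end{lemma}

Part 1 is known; under smoothness assumptions it is Lemma 3.5 of \citet{CG}. Part 2 is its exp-concave variant. We give a proof by displacement interpolation, in the manner of \citet{McC}, because it needs no regularity.

\begin{proof}
For $0<\lambda<1$, let $T^\lambda(x):=(1-\lambda)x+\lambda T(x)$. Fix $x_{<k}\in\Omega_{k-1}$. On the interval $\{x_k:x_{\le k}\in\Omega_k\}$, the function $T^\lambda_k$ is increasing and locally Lipschitz. A change of variable on this interval gives
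\[
\int f_k\big(T^\lambda_{\le k}(x)\big)\big(1-\lambda+\lambda e^{s_k(x)}\big)\,dx_k\le f_{k-1}\big(T^\lambda_{<k}(x)\big).
\]
Using this for $k=d,d-1,\dots,1$, we obtain
\begin{equation}\label{eq:mass}
\EE\Big[\frac{f(T^\lambda(X))}{f(X)}\prod_{k=1}^d(1-\lambda+\lambda e^{s_k})\Big]\le1.
\end{equation}
Let $\psi_\lambda(s):=\lambda^{-1}\log(1-\lambda+\lambda e^s)$. By concavity of the logarithm, $\psi_\lambda(s)\ge s$, and $\psi_\lambda(s)$ increases to $e^s-1$ as $\lambda\downarrow0$.

Convexity of $V$ bounds the ratio in \eqref{eq:mass} from below by $e^{-\lambda(V(X')-V(X))}$. Jensen's inequality and \eqref{eq:key} then give
\[
\sum_{k=1}^d\EE\psi_\lambda(s_k)\le\EE[V(X')-V(X)]=\sum_{k=1}^d(\EE s_k+D_k).
\]
Monotone convergence proves part 1 for $k=d$. For smaller $k$, apply this case to the marginals of $\mu$ and $\nu$ on the first $k$ coordinates. The first marginal is log-concave, the second is admissible for it, and $s_j$ and $D_j$ are unchanged for $j\le k$.

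If $f^\eta$ is concave on $\Omega$, the ratio in \eqref{eq:mass} is at least $(1-\lambda+\lambda e^{s_0})^{1/\eta}$. Jensen's inequality now gives $\frac1\eta\EE\psi_\lambda(s_0)+\sum_{k=1}^d\EE\psi_\lambda(s_k)\le0$, and part 2 follows as $\lambda\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laplace}}
\emph{Part 1.} We may assume $\Lambda(a)<\infty$, so that $w_1\ge\dots\ge w_d>0$. Put $w_{d+1}=0$, and let $\nu$ be admissible. Summation by parts and \textbf{Lemma~\ref{lem:tangent}} show that
\begin{equation}\label{eq:abel}
\sum_kw_k\big(D_k-\EE\phi(s_k)\big)=\sum_k(w_k-w_{k+1})\sum_{j\le k}\big(D_j-\EE\phi(s_j)\big)\ge0.
\end{equation}
By \eqref{eq:key} and \eqref{eq:chain},
\begin{align*}
\EE\ip{a}{S(X')-S(X)}-D(\nu\|\mu)
&=\sum_k\big(a_k\EE s_k-(1-a_k)D_k\big)\\
&\le\sum_k\big(a_k\EE s_k-w_kD_k\big)&&\text{since }1-a_k\ge w_k,\ D_k\ge0,\\
&\le\sum_k\EE\big[a_ks_k-w_k\phi(s_k)\big]&&\text{by \eqref{eq:abel},}\\
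&\le\Lambda(a)&&\text{by \eqref{eq:legendre}.}
\end{align*}
This holds for every admissible $\nu$, so \textbf{Lemma~\ref{lem:gibbs}} in Appendix A proves the claim.

\medskip\noindent
\emph{Part 2.} For $v,w>0$, Taylor's formula in $v$ gives $v\log(v/w)-v+w\le(v-w)^2/(2\min(v,w))$. For the vector $\lambda a$, all the numbers $v_k$ and $w_k$ are at least $1-2|\lambda|\|a\|_\infty$. Hence
\begin{equation}\label{eq:subgamma}
\log\EE e^{\lambda\ip{a}{\bar S}}\le\frac{\lambda^2\|a\|^2}{2(1-2|\lambda|\|a\|_\infty)}\qquad\text{whenever }2|\lambda|\|a\|_\infty<1.
\end{equation}
If $\log\EE e^{\lambda Z}\le\lambda^2\sigma^2/(2-2\beta\lambda)$ for $0<\lambda<1/\beta$, then $\PP(Z>\sigma\sqrt{2t}+\beta t)\le e^{-t}$ \citep[Section 2.4]{BLM}. This gives \eqref{eq:bernstein}.

\medskip\noindent
\emph{Part 3.} The upper bound follows from part 1. For the lower bound, let $L_n(w,v):=\log\EE e^{H-\EE H}\ge0$, with $H$ as in \eqref{eq:cone}. Since $\EE G=n+1$ and $\EE\log G=\log n+O(1/n)$,
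\[
\EE H=(1-w)n+(v-1)n\log n+O(1).
\]
For fixed $w>0$ and $v\ge0$, Stirling's formula in \eqref{eq:cone} gives
\[
\log\EE e^H=(v-1)n\log n+n\Big(v\log\frac vw-v+1\Big)+O(\log n).
\]
Therefore
\begin{equation}\label{eq:stirling}
L_n(w,v)=n\Big(v\log\frac vw-v+w\Big)+O(\log n).
\end{equation}
If $w\le0$ or $v<0$, then $L_n(w,v)=\infty$ for all large $n$.

Now let $m>d$ and $n=m-d$. Take $d$ independent vectors $(G_k,Y_k)\in\RR^{1+n}$ with the cone distribution. For each $k$, choose $j(k)\le k$ such that $a_{j(k)}=\max_{j\le k}a_j$. We arrange these variables in $d$ consecutive blocks of length $m$ as follows.
\begin{itemize}
\item The variable $G_k$ takes position $k$ of block $j(k)$.
\item The vector $Y_k$ takes the last $n$ positions of block $k$.
\item The remaining positions hold independent uniform variables on $(0,1)$, whose surprisals vanish.
\end{itemize}
The resulting vector in $\RR^{md}$ is log-concave. The cones are independent and each $G_k$ precedes $Y_k$, so the surprisals of each cone are those computed in Section~\ref{sec:counter}. The surprisal of $G_k$ has weight $a_{j(k)}=1-w_k$, and those of $Y_k$ have weight $a_k=v_k-w_k$. Thus
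\[
\log\EE e^{\ip{a^{(m)}}{\bar S}}=\sum_{k=1}^dL_n(w_k,v_k).
\]
If $\Lambda(a)<\infty$, this is $m\Lambda(a)+O(\log m)$ by \eqref{eq:stirling}. Otherwise it is infinite for large $m$.\qed

\subsection{Proof of Theorem~\ref{thm:cov}}
Part 1 follows by expanding \eqref{eq:subgamma} to second order at $\lambda=0$.

For part 2, let $\chi$ be a bounded Borel function with $\EE\chi(X)=0$. Take $r=1+\epsilon\chi$ with $\epsilon>0$ small, and put $u:=\EE[\chi(X)S]\in\RR^d$. By \eqref{eq:chain}, $0\le D_k\le D(\nu\|\mu)=O(\epsilon^2)$. Hence \eqref{eq:key} and the definition of $s_0$ give
\begin{equation}\label{eq:means}
\EE s_k=\epsilon u_k+O(\epsilon^2)\quad(1\le k\le d),\qquad\EE s_0=-\epsilon\eta\ip{\one}{u}.
\end{equation}
Introduce the weights $p_0=1/\eta$ and $p_1=\dots=p_d=1$, whose sum is $N$. Summing \eqref{eq:key} over $k$ identifies the weighted average of the $s_k$:
\[
\bar s:=\frac1N\sum_{k=0}^dp_ks_k=-\frac1N\log r(X').
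\]
So $e^{\bar s}=1+O(\epsilon)$ uniformly, and $\EE\bar s=-D(\nu\|\mu)/N=O(\epsilon^2)$.

Let $R:=\sum_{k=0}^dp_k\phi(s_k-\bar s)\ge0$. Then $\sum_{k=0}^dp_ke^{s_k}=e^{\bar s}(N+R)$, and part 2 of \textbf{Lemma~\ref{lem:tangent}} becomes
\[
\EE[e^{\bar s}R]\le N\big(1-\EE\,r(X)^{1-1/N}\big)=\frac{\epsilon^2}2\Big(1-\frac1N\Big)\EE\chi(X)^2+O(\epsilon^3).
\]
On the other hand, convexity of $\phi$ and \eqref{eq:means} give
\[
\EE R\ge\sum_{k=0}^dp_k\phi(\EE s_k-\EE\bar s)=\frac{\epsilon^2}2\big(\|u\|^2+\eta\ip{\one}{u}^2\big)+O(\epsilon^3).
\]
Let $A:=I+\eta\one\one^\top$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$, we find $\ip{Au}{u}\le(1-1/N)\,\EE\chi(X)^2$. For every $a\in\RR^d$, the Cauchy--Schwarz inequality now yields
\[
\big(\EE[\chi(X)\ip{a}{\bar S}]\big)^2=\ip{a}{u}^2\le\Big(1-\frac1N\Big)\ip{A^{-1}a}{a}\,\EE\chi(X)^2.
\]
Bounded centered functions are dense among the centered functions in $L_2(\mu)$, so $\Var(\ip{a}{S})\le(1-1/N)\ip{A^{-1}a}{a}$. Finally, $A^{-1}=I-\one\one^\top/N$.\qed

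\subsection{Proof of Theorem~\ref{thm:transport}}
Let $\nu$ be admissible, and put $t_k:=-\log q_k(X')$. The last identity in \eqref{eq:chain} says that $\EE e^{t_k}=1$, whence $\EE\phi(t_k)=D_k$. By \eqref{eq:key}, $S_k(X')-S_k(X)=s_k-t_k$. Combining \textbf{Lemma~\ref{lem:kappa}} in Appendix A with \textbf{Lemma~\ref{lem:tangent}}, we get
\begin{equation}\label{eq:coupling}
\EE\,c\big(S(X')-S(X)\big)\le\frac12\sum_{k=1}^d\big(\EE\phi(s_k)+\EE\phi(t_k)\big)\le D(\nu\|\mu).
\end{equation}
We will also use the dual form of this inequality, a standard device \citep{Mau,BG}. If $\Phi$ and $\Psi$ are Borel functions of at most linear growth, then \eqref{eq:coupling} and \textbf{Lemma~\ref{lem:gibbs}} show that
\begin{equation}\label{eq:dual}
\Phi(u+z)\le\Psi(u)+c(z)\ \text{ for all }u,z\quad\Longrightarrow\quad\log\EE e^{\Phi(S)}\le\EE\Psi(S).
\end{equation}

\noindent
\emph{Part 1.} We may assume that $dQ=\rho\,dP$ and $D(Q\|P)<\infty$. If $\log\rho$ is bounded, apply \eqref{eq:coupling} with $r(x)=\rho(S(x))$. Then $S(X')\sim Q$ and $D(\nu\|\mu)=D(Q\|P)$, as required. In general, truncate $\rho$ to the range $[1/n,n]$ and normalize. The resulting measures $Q_n$ converge to $Q$ in total variation, and $D(Q_n\|P)\to D(Q\|P)$ by dominated convergence. The couplings of $P$ and $Q_n$ form a tight family. Since $c$ is continuous and nonnegative, any weak limit point is a coupling of $P$ and $Q$ with cost at most $D(Q\|P)$.

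\medskip\noindent
\emph{Part 2.} Suppose first that $F$ is smooth, so that $\|\nabla F\|\le\sigma$ and $\|\nabla F\|_\infty\le b$. Let $\kappa^*$ be the convex conjugate of $\kappa$, and let $0\le y\le1/2$. By the mean value theorem, Young's inequality and \textbf{Lemma~\ref{lem:kappa}}, there is a point $\xi$ between $u$ and $u+z$ such that
\[
\frac yb\big(F(u+z)-F(u)\big)\le c(z)+\sum_k\kappa^*\Big(\frac{y\,\partial_kF(\xi)}b\Big)\le c(z)+\frac{\sigma^2}{b^2}\kappa^*(y).
\]
The outer inequality extends to Lipschitz $F$ by mollification. Now \eqref{eq:dual} gives
\[
\log\EE\exp\Big(\frac yb\big(F(S)-\EE F(S)\big)\Big)\le\frac{\sigma^2}{b^2}\kappa^*(y).
\]
Chernoff's bound, optimized over $y$, yields the tail $\exp\big(-\frac{\sigma^2}{b^2}\kappa(bt/\sigma^2)\big)$, which is the claim.

\medskip\noindent
\emph{Part 3.} The first two derivatives of $F$ are bounded. By \textbf{Lemma~\ref{lem:kappa}}, there is therefore a constant $C$ such that $F(u+z)-F(u)\le\ip{\nabla F(u)}{z}+Cc(z)$ for all $u,z$. For small $\epsilon>0$, Young's inequality gives
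\begin{align*}
\epsilon F(u+z)-\epsilon F(u)&\le c(z)+(1-C\epsilon)\sum_k\kappa^*\Big(\frac{\epsilon\,\partial_kF(u)}{1-C\epsilon}\Big)\\
&=c(z)+2\epsilon^2\|\nabla F(u)\|^2+O(\epsilon^3),
\end{align*}
uniformly in $u$ and $z$. By \eqref{eq:dual}, $\log\EE e^{\epsilon(F(S)-\EE F(S))}\le2\epsilon^2\,\EE\|\nabla F(S)\|^2+O(\epsilon^3)$. The left side is $\frac{\epsilon^2}2\Var(F(S))+O(\epsilon^3)$, and we let $\epsilon\to0$.\qed

\section{Conclusion}
For log-concave densities, the bound $\Var(-\log f(X))\le d$ is one direction of the matrix inequality $\Cov(S)\preceq I$. Conditioning on additional variables leaves the worst-case variance and the Chernoff bound for the upper tail unchanged, while the lower tail can become exponential. Two sharpness questions are not settled here. We have not found the exact worst-case Laplace transform in a fixed dimension for general weights, and we do not know the best constant in \textbf{Corollary~\ref{cor:mutual}} when $n\ne m$.

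\appendix
\section*{Appendix A. Two Elementary Lemmas}
The first lemma is the Gibbs variational principle, restricted to admissible measures.

\begin{lemma}\label{lem:gibbs}
Let $Z\in L_1(\mu)$ and $M\in\RR$. If $\int Z\,d\nu\le D(\nu\|\mu)+M$ for every admissible $\nu$, then $\log\int e^Zd\mu\le M$.
\end{lemma}
\begin{proof}
Let $Z_n$ be $Z$ truncated to $[-n,n]$. Put $B:=\int|Z|\,d\mu$ and $A_n:=\int e^{Z_n}d\mu$, so that $A_n\ge e^{-B}$ by Jensen's inequality. The measure $d\nu_n=e^{Z_n}d\mu/A_n$ is admissible. The difference $Z_n-Z$ is positive only where $Z_n=-n$, and there it is at most $|Z|$. Hence
\[
\log A_n=\int Z_n\,d\nu_n-D(\nu_n\|\mu)\le M+\int(Z_n-Z)\,d\nu_n\le M+Be^{B-n}.
\]
Fatou's lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:kappa}
The function $\kappa$ and the cost $c$ have the following properties.
\begin{enumerate}
\item $\kappa(s-t)\le\frac12(\phi(s)+\phi(t))$ for all real $s,t$.
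\item The conjugate $\kappa^*$ is finite exactly on $[-\frac12,\frac12]$. On this interval, $\kappa^*(y)=2y^2+O(y^4)$, and $\kappa^*(\theta y)\le\theta^2\kappa^*(y)$ for $|\theta|\le1$.
\item $c(z)\ge c_0\min(\|z\|^2,\|z\|)$ for a universal constant $c_0>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, write $\kappa(s-t)=\log\frac{e^s+e^t}2-\frac{s+t}2$ and use $\log x\le x-1$.

For part 2, note that $\kappa'(z)=\frac12\tanh(z/2)$. So $\kappa^*(y)=\infty$ for $|y|>\frac12$, while for $|y|\le\frac12$,
\[
\kappa^*(y)=\Big(\frac12+y\Big)\log(1+2y)+\Big(\frac12-y\Big)\log(1-2y)=\sum_{j\ge1}\frac{(2y)^{2j}}{2j(2j-1)}.
\]
Both remaining claims can be read off the series.

For part 3, $\kappa$ is positive away from $0$, with $\kappa(z)\sim z^2/8$ at $0$ and $\kappa(z)\sim|z|/2$ at infinity. Hence $\kappa(z)\ge c_0\min(z^2,|z|)$. Sum over the coordinates, using that $x\mapsto\min(x,\sqrt x)$ is concave on $[0,\infty)$ and vanishes at $0$, and is therefore subadditive.
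\end{proof}

\end{document}
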